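\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bin}{\mathcal{B}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\SF}{\texttt{SF}}
\newcommand{\refine}{\texttt{REFINE}}
\newcommand{\balance}{\texttt{BALANCE}}
\newcommand{\screen}{\texttt{SCREEN}}
\newcommand{\lastpair}{\texttt{PAIR}}

\title{Ranking from Threshold Ratings:\\ The Exact Cost in Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Platforms often have to order items from nothing more than likes and dislikes.
In the model of Villemaud, Sankagiri and Grossglauser, a user likes the items whose latent scores lie above her own latent threshold.
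Those authors computed how many users an accurate ranking of $n$ items requires, and left a logarithmic gap in the number of queries.
We close this gap.
Let $k$ be the target value of the expected maximum Spearman footrule, and let the ratio of the score density to the threshold density be bounded.
For $1\ll k\ll n^2$, the optimal expected number of queries is
\[
(1+o(1))\,\frac nk\Big(n+\sqrt{n^2+k^2}\Big)\log_2\min\Big\{k,\frac{n^2}{k}\Big\}.
\]
The leading constant does not depend on the two distributions, although the number of users does.
For constant $k$ the optimum is $\Theta(n^2)$, with no logarithm.
For $k\to0$ it is $(\chi_*+o(1))\,n^2\ln(1/k)$, where $\chi_*$ is an explicit weighted divergence.
The lower bounds hold even if users can be called back, and the algorithms meet each user only once.
We also give one formula for the error left by $m$ users, valid in all regimes and without smoothness assumptions.
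\end{abstract}

\section{Introduction}

A like or a dislike is easy to collect, but it only compares an item with the standard of the person who gives it, and the platform does not know this standard.
How many such ratings must be requested in order to rank $n$ items to a prescribed accuracy?

\citet{villemaud} introduced a model for this question.
Items have independent random scores of density $f_X$, users have independent random thresholds of density $f_Y$, and a query reveals whether a given score exceeds a given threshold.
The uncertainty that remains is measured by the maximum Spearman footrule (MSF).
Their main theorems concern the MSF left by $m$ users, for Lipschitz densities.
If $m\sim rn$, they confine its mean to an interval of length $rn+o(n)$.
If $m\sim rn^\gamma$ with $\gamma>1$, they show that its mean is asymptotic to $2\chi n^2/m$, where $\chi=\int f_X^2/f_Y$.
An MSF of $k$ thus calls for order $n^2/k$ users, and hence for at least that many queries.
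In the other direction they propose an algorithm, Threshold Binary Search (TBS), and argue informally that it spends $O(m\log n+n\log m)$ queries when $f_X=f_Y$.

We determine the optimal number of queries (Theorem~\ref{thm:queries}).
We find its order for every $k=o(n^2)$, and its leading constant whenever $k\to\infty$ or $k\to0$.
Neither of the two earlier bounds has the right order throughout, as the following table shows.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Target MSF & Earlier lower bound & Estimate for TBS & Optimum (this paper)\\
\hline
$k\to0$ & & & $\sim\chi_*\,n^2\ln(1/k)$\\
$k$ constant & $\Omega(n^2)$ & $O(n^2\log n)$ & $\Theta(n^2)$\\
$1\ll k\ll n$ & $\Omega(n^2/k)$ & $O((n^2/k)\log n)$ & $\sim 2(n^2/k)\log_2k$\\
$k=n$ & $\Omega(n)$ & $O(n\log n)$ & $\sim(1+\sqrt2)\,n\log_2n$\\
$n\ll k\ll n^2$ & & & $\sim n\log_2(n^2/k)$\\
\hline
\end{tabular}
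\end{center}

When $k\to\infty$, the divergence $\chi$ is absent from the answer.
A constant number of queries is enough to dismiss a user whose threshold lies in an over-represented region, whereas exploiting a user takes logarithmically many.
A mismatch between $f_X$ and $f_Y$ can therefore be repaired at negligible cost.
On the way, we obtain an asymptotic formula for the MSF left by $m$ users (Theorem~\ref{thm:users}), which implies both main theorems of \citet{villemaud}.

\paragraph{Structure of the paper}
Section~\ref{sec:model} defines the problem.
Section~\ref{sec:main} states the theorems and the lemmas behind the lower bounds.
Section~\ref{sec:algo} describes the algorithms, and Section~\ref{sec:discussion} discusses related work.
The appendix contains all remaining proofs.

\section{Model and Problem}
\label{sec:model}

\subsection{Model and Definitions}

The scores $X_1,\dots,X_n$ are \emph{iid} with density $f_X$.
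The thresholds $Y_1,Y_2,\dots$ are \emph{iid} with density $f_Y$, and independent of the scores.
Both densities live on $[0,1]$, are positive on $(0,1)$, and do not depend on $n$.
We write $G_X,G_Y$ for the distribution functions.
The query $(u,i)$ returns the rating $\ind(X_i>Y_u)$.
We assume no smoothness.
For the results on queries we assume that, for some constant $\Lambda\geq1$,
\begin{equation}
\label{eq:ratio}
f_X\leq\Lambda f_Y.
\end{equation}
This holds, for instance, if both densities are continuous and positive on $[0,1]$.
It implies $\chi\leq\Lambda$.

\begin{definition}
\textbf{Bins and MSF} \citep{villemaud}.
A \emph{bin sequence} is an ordered partition of the items into nonempty \emph{bins}, with scores increasing from each bin to the next.
The footrule distance between two orders is $\SF(\sigma,\sigma')=\sum_i|\sigma(i)-\sigma'(i)|$, where $\sigma(i)$ is the rank of item $i$.
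The \emph{MSF} of a set of orders is its diameter for this distance.
The MSF of a bin sequence is that of the set of orders respecting it.
\end{definition}

Let $N_d$ be the number of pairs of items that share a bin and whose true ranks differ by $d$.
The MSF of a bin sequence is
\begin{equation}
\label{eq:msf}
F=\sum_{\bin}\big\lfloor|\bin|^2/2\big\rfloor=2\sum_{d\text{ odd}}N_d.
\end{equation}
The first equality is Lemmas 6 and 7 of \citet{villemaud}.
The second holds because a bin of $b$ items contains $\lfloor b/2\rfloor\lceil b/2\rceil$ pairs at odd distance.
We write $F_m$ for the MSF of the bin sequence cut out by $Y_1,\dots,Y_m$.

\subsection{The Cost of a Ranking}

An algorithm $\alg$ chooses its queries adaptively, and may use randomness and the two densities.
It stops after a random number $Q$ of queries.
It is \emph{sequential} if it never returns to a user after moving on to the next.
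An order is \emph{compatible} with a run if some scores in that order, together with some thresholds, reproduce all the answers.
The error $F_\alg$ is the MSF of the set of compatible orders.
If the answers certify a bin sequence, then $F_\alg$ is at most the MSF of that sequence.

\begin{definition}
\textbf{Query complexity.}
For $k>0$, $Q^*(n,k)$ is the infimum of $\E[Q]$ over the sequential algorithms with $\E[F_\alg]\leq k$.
\end{definition}

\section{Optimal Numbers of Users and Queries}
\label{sec:main}

\subsection{Main Theorems}

\begin{theorem}
\label{thm:users}
Assume $\chi<\infty$. As $m\to\infty$, uniformly over $n\geq2$,
\[
\E[F_m]\sim n(n-1)\int_0^1\left(\frac{f_X^2}{mf_Y}+\frac{f_X^2}{mf_Y+2nf_X}\right).
\]
\end{theorem}

\begin{theorem}
\label{thm:queries}
Assume \eqref{eq:ratio}, let $n\to\infty$, and let $k=k(n)>0$.
\begin{enumerate}
\item[(i)] If $k\to\infty$ and $k=o(n^2)$, then
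\[
Q^*(n,k)\sim\frac nk\Big(n+\sqrt{n^2+k^2}\Big)\log_2\min\Big\{k,\frac{n^2}k\Big\}.
\]
\item[(ii)] If $k$ stays between two positive constants, then $Q^*(n,k)=\Theta(n^2)$.
\item[(iii)] If $k\to0$, then
\[
Q^*(n,k)\sim\chi_*\,n^2\ln\frac1k,
\qquad
\chi_*=\int_0^1\frac{f_X^2}{f_Y}\,\big(1+\min\{G_Y,1-G_Y\}\big).
\]
\end{enumerate}
All three lower bounds also hold for algorithms that are not sequential.
The lower bound in (i) holds without \eqref{eq:ratio}, even if the densities vary with $n$.
\end{theorem}

\paragraph{Interpretation of the theorems}
Throughout the paper we set
\[
\kappa=\min\Big\{k,\frac{n^2}k\Big\}\leq n,
\qquad
z=\frac nk\Big(n+\sqrt{n^2+k^2}\Big),
\qquad
\Phi(m)=\frac{n^2}m+\frac{n^2}{m+2n}.
\]
One checks that $\Phi(z-n)=k$.
By Theorem~\ref{thm:users}, $z-n$ is thus the number of users that achieves the target when $f_X=f_Y$.
Part (i) reads $Q^*\sim z\log_2\kappa$: each of the $n$ items and each of these $z-n$ users must be located at a price of $\log_2\kappa$ queries, and the two costs add up.
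Part (iii) quantifies the fact that exact ranking has infinite expected cost \citep[Lemma~1]{villemaud}.
There, the dependence on $k$ is only logarithmic because an algorithm can stop as soon as the order is known.

For $m\sim rn$, Theorem~\ref{thm:users} gives the limit
$\E[F_m]/n\to\chi/r+\int f_X^2/(rf_Y+2f_X)$.
The integral is smaller than $1/2$.
This explains why the simulations of \citet{villemaud} fall below their estimate $\chi/r+1/2$.

\paragraph{Influence of the distributions}
For $1\ll k\ll n$, a mismatch multiplies the number of users by $\chi$ and leaves the leading term of $Q^*$ unchanged.
It matters again when $k\to0$, since a user then costs only $O(1)$ queries.
We have $\chi\leq\chi_*\leq3\chi/2$, and $\chi_*=5/4$ when $f_X=f_Y$.

\subsection{Proof of Theorems}
\label{sec:proofs}

Applying $G_X$ to all scores and thresholds changes no rating.
From now on, the scores are therefore uniform on $[0,1]$.
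The thresholds have law $\nu$, distribution function $G$ and density $g=(f_Y/f_X)\circ G_X^{-1}$.
We write $\nu(x,y)$ for the mass of an open interval.
Condition \eqref{eq:ratio} becomes $g\geq1/\Lambda$, and
\[
\chi=\int_0^1\frac1g,\qquad\chi_*=\int_0^1\frac cg,\qquad\text{where } c=1+\min\{G,1-G\}.
\]

Theorem~\ref{thm:users} follows from \eqref{eq:msf} and the next lemma.
For later use, we allow $\nu$ in both results to have an atom at $0$ in addition to its density $g$.
The atom stands for users who are ignored.

\begin{lemma}
\label{lem:kernel}
Assume $\chi<\infty$. Then $\E[F_m]\leq2\chi n^2/(m+1)$ for all $m\geq0$. Moreover, as $m\to\infty$,
\[
\varphi_m(x,s):=\big(1-\nu(x,x+s/m)\big)^m\,\ind(x+s/m\leq1)\longrightarrow e^{-sg(x)}
\quad\text{in }L^1\big([0,1]\times[0,\infty)\big).
\]
\end{lemma}

The lower bound in (i) starts from moment bounds that hold for every $\nu$.

\begin{lemma}
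\label{lem:moments}
For $n$ items cut by $t\geq0$ thresholds, and $1\leq d<n$,
\[
\E[N_d]\geq\frac{(n-d)^{d+1}}{(n+t+d+1)^d},\qquad\Var(N_d)\leq3d\,\E[N_d].
\]
\end{lemma}

Fix a small $\varepsilon>0$, and divide $[0,1]$ into
\[
K=\lfloor\kappa/\ln\kappa\rfloor
\]
equal intervals, called \emph{cells}.
A cell is \emph{light} if its $\nu$-mass is at most $1/(\varepsilon K)$, so all but at most $\varepsilon K$ cells are light.
A user is \emph{hit} if she is asked about an item that lies in the same cell as her threshold.
Let $H$ be the number of hit users whose cell is light.
The next two lemmas show that hits are expensive, and that many are needed.
Both concern the regime of (i), where $\kappa\to\infty$.
They apply to every algorithm, sequential or not, with $\E[F_\alg]\leq k$ and $\E[Q]<\infty$.

\begin{lemma}
\label{lem:price}
If $\varepsilon^2K\geq1$, then
$(\ln2+\varepsilon)\,\E[Q]\geq n(\ln\kappa-4)+\E[H]\ln(\varepsilon^2K)$.
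\end{lemma}

\begin{lemma}
\label{lem:hits}
Let $\delta\in(0,1)$. If $\varepsilon$ is small enough in terms of $\delta$, then for all large $n$ every such algorithm has $n+\E[H]\geq(1-\delta)z$.
\end{lemma}

Since $\ln(\varepsilon^2K)\sim\ln\kappa$, these lemmas give
$(\ln2+\varepsilon)\E[Q]\geq(1-\delta-o(1))z\ln\kappa$.
Letting $\varepsilon$ and $\delta$ tend to $0$ proves the lower bound in (i), along any sequence of pairs $(n,k)$ with $\kappa\to\infty$.

In particular, there is a constant $k_0$ such that $\E[Q]\geq n^2/k$ whenever $k_0\leq k\leq n$.
Otherwise a sequence of counterexamples with $k\to\infty$ would contradict the bound just proved.
Lowering $k$ only makes the problem harder, so the lower bound in (ii) follows.

For (iii), we use a bound that holds for each realization of the scores.
Appendix~\ref{app:exact} averages it.

\begin{lemma}
\label{lem:exact}
Let $W$ be the maximum of $c(x)/\nu(x,y)$ over all pairs of scores $x<y$.
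Every algorithm satisfies $\E[Q\mid X]\geq W\,\prob(F_\alg=0\mid X)$.
\end{lemma}

\section{Upper Bound on the Number of Queries}
\label{sec:algo}

Like TBS, our algorithms maintain a bin sequence, starting from a single bin.
A bin is split only after one user has rated all of its items, so the answers certify the sequence.
To \emph{search} a family of $r$ bins, we pick one representative in each, and use binary search to find the last one rated $0$ and the first one rated $1$.
This takes at most $\lceil\log_2(r+1)\rceil$ queries and returns at most two bins.
If the threshold cuts a bin of the family, that bin is returned.

The basic routine saves queries by skipping the parts of the ranking that are finished.
Call a bin \emph{open} if it has at least two items, and \emph{marked} if it is open or adjacent to an open bin.

\begin{quote}
$\refine(u)$.
Search the marked bins.
The open bins among those returned are the \emph{candidates}.
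Scan the items of the candidates, alternating between the two as long as both have items left.
As soon as one candidate has shown both ratings, abandon the other, finish scanning this one, and split it.
\end{quote}

Let $\bin_-$ and $\bin_+$ be the bins, before the step, of the nearest item below $Y_u$ and of the nearest item above it.
They may coincide, and each is taken to be empty if there is no such item.

\begin{lemma}
\label{lem:refine}
(a) $\refine$ splits the bin cut by $Y_u$, if there is one.
If the current MSF is $F$, then at most $3F/2$ bins are marked, and the scan takes at most $\min\{F,|\bin_-|+|\bin_+|\}$ queries.

(b) Suppose that the bins are cut out by $t-1$ \emph{iid} thresholds, independent of the scores and of $Y_u$, whose law is at least $a$ times Lebesgue measure on $[0,1]$. Then $\E[|\bin_-|+|\bin_+|]\leq2+4n/(at)$.
\end{lemma}

\paragraph{Constant target}
Apply $\refine$ to $m=\lceil2\Lambda n^2/k\rceil$ users.
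By Lemma~\ref{lem:kernel}, the expected MSF is at most $k$.
By Lemmas~\ref{lem:kernel} and~\ref{lem:refine} and Jensen's inequality, the expected cost is at most
\begin{equation}
\label{eq:basic}
\sum_{t=1}^m\Big(3+\log_2\Big(1+\frac{3\Lambda n^2}t\Big)+\frac{4\Lambda n}t\Big)
\leq m\log_2\Big(1+\frac{3\Lambda n^2}m\Big)+O(m+n\ln(2m)).
\end{equation}
Here we used $\sum_{t\leq m}\ln(m/t)\leq m$.
For $m=\Theta(n^2)$ the bound is $O(n^2)$, which proves (ii).

\paragraph{Vanishing target}
For (iii) we take the same value of $m$ and stop early if the order is complete.
Most of the expected cost now arises when $F=2$, that is, when the only open bin is a pair, say of ranks $j$ and $j+1$.
In that case we replace $\refine$ by the following routine.

\begin{quote}
$\lastpair(u)$.
Query the two neighbors of the pair, starting with rank $j+2$ if $G(j/n)\leq1/2$ and with rank $j-1$ otherwise.
Skip a neighbor that does not exist.
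Dismiss the user as soon as her threshold is seen to lie outside the interval between the neighbors.
If she is not dismissed, query the pair, and split it if the two ratings differ.
\end{quote}

\paragraph{Growing target}
To reach the constant in (i), we must avoid unbalanced splits of large bins, and correct the distribution of the thresholds.
Fix $\varepsilon\in(0,1/6)$.
All samples below are uniform and with replacement.

\begin{quote}
$\balance(u)$.
Search all the bins.
In each returned bin, query a sample of $\lceil\varepsilon^{-2}\ln K\rceil$ items.
If the fraction rated $0$ is within $2\varepsilon$ of $1/2$, query the whole bin and split it.

\medskip
$\screen(u)$.
Query a sample of $R$ items out of all $n$, and let $\xi$ be the fraction rated $0$.
Accept the user with probability $p(\xi)$, and discard the answers.
\end{quote}

The integer $R$ and the continuous function $p:[0,1]\to(0,1]$ do not depend on $n$.
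They are chosen in Appendix~\ref{app:sharp} so that $pg$ is close to the constant $1/\Lambda$.
Define $m'$ by $\Phi(m')=k/(1+2\varepsilon)$, and let $M=\lceil\Lambda m'/(1-\varepsilon)\rceil$.
The algorithm has two phases:
\begin{enumerate}
\item Apply $\balance$ to $K$ users.
\item Apply $\screen$ to $M$ further users, and $\refine$ to each user who is accepted.
\end{enumerate}

\begin{lemma}
\label{lem:balance}
Assume \eqref{eq:ratio} and $\kappa\to\infty$.
Let $h$ be the binary entropy in bits, and $b_0=(n/K)\ln^2K$.
The expected cost of the first phase is at most $n\log_2\kappa/h(1/2-3\varepsilon)+O(n)$.
For large $n$, the largest bin it leaves has expected size at most $2b_0$.
\end{lemma}

\paragraph{Idea of proof}
The first phase costs about $n\log_2\kappa$.
In the second phase about $m'$ users are accepted, and their thresholds are nearly uniform, so Theorem~\ref{thm:users} gives the required accuracy.
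Each of their searches costs about $\log_2\kappa$ on average.
Screening and scanning cost only $O(z\ln\ln\kappa)$ in total.
Appendices~\ref{app:sharp} and~\ref{app:pair} prove the upper bounds in (i) and (iii) in full.

\section{Discussion and Related Work}
\label{sec:discussion}

The closest work is \citet{villemaud}.
From it we take the model, the MSF and its expression through bin sizes, the use of binomial parity, the binary search over bins, and the alternating scan of two bins.

In nonparametric statistics, bin sizes are studied under the name of spacing frequencies \citep{blum,blumenthal,holst}.
For $m\asymp n$ their limit law is a mixture of geometric laws, so that case of Theorem~\ref{thm:users} is what the classical theory predicts.
The additions in Theorem~\ref{thm:users} are the uniformity in $n$ and the sole assumption $\chi<\infty$.
Our main contribution is Theorem~\ref{thm:queries}.

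For pairwise comparisons, \citet{giesen} showed that an expected footrule error $k$ requires at least $n(\log_2\min\{n^2/k,n\}-6)$ queries in the worst case.
The first term of Lemma~\ref{lem:price} is a version of their counting bound.
The new point is that the cost of hits can be added to it.
Choosing balanced pivots by sampling, and analyzing them by entropy, are standard ideas for Quicksort \citep{vanemden,martinez}, and $\screen$ is a form of rejection sampling.
Comparisons between two kinds of objects also appear in bipartite sorting \citep{goswami}, where the goal is to learn the full interleaving of two given finite sets.
Finally, \citet{garg} and \citet{shan} study the design of binary rating scales.
Their platform chooses the scale, whereas ours has to discover it for each user.

\paragraph{Main takeaways}
For coarse rankings, $n\ll k\ll n^2$, ratings attain the lower bound for comparisons to first order, so unknown thresholds cost nothing.
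At $k=n$ they exceed that bound by the factor $1+\sqrt2$, and for $k=o(n)$ the factor is unbounded.
In the whole range of (i), neither a better population of users nor the ability to call users back improves the leading term.

\paragraph{Limitations}
We do not determine the leading constant for fixed $k$, and we do not treat $k=\Theta(n^2)$.
The routines $\screen$ and $\lastpair$ use the densities, although $\refine$ and $\balance$ do not.
The results concern noiseless ratings and expected costs, and the convergence in (i) may be slow.

\appendix

\section{Outline}

Appendix~\ref{app:bins} proves the statements that involve no algorithm.
Appendix~\ref{app:lower} completes the lower bounds, and Appendix~\ref{app:upper} the upper bounds.
We keep the normalization of Section~\ref{sec:proofs} and write $X_{(i)}$ for the $i$-th smallest score.
Unless stated otherwise, implicit constants may depend on $\varepsilon$, $\Lambda$ and the densities.

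Besides the Chernoff and Hoeffding bounds, we use two standard inequalities.
The Efron--Stein inequality states that a function $Z$ of independent variables has $\Var(Z)\leq\sum_i\E[(Z-Z_i')_+^2]$, where $Z_i'$ is obtained by resampling the $i$-th variable.
The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality states that the empirical distribution function of $n$ \emph{iid} points is uniformly within $\eta$ of the true one, except with probability at most $2e^{-2n\eta^2}$.

\section{Properties of the Bins}
\label{app:bins}

\subsection{Proof of Lemma~\ref{lem:kernel}}

The $m$ thresholds divide $(0,1)$ into open intervals $I$.
Let $I(x)$ be the one containing $x$.
By Cauchy--Schwarz, $|I|^2\leq\nu(I)\int_I1/g$.
The $\nu$-mass of the part of $I(x)$ on a given side of $x$ exceeds $v$ with probability at most $(1-v)^m$, so $\E[\nu(I(x))]\leq2/(m+1)$.
Hence two given items share a bin with probability
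\begin{equation}
\label{eq:share}
\E\sum_I|I|^2\leq\int_0^1\frac{\E[\nu(I(x))]}{g(x)}\,dx\leq\frac{2\chi}{m+1}.
\end{equation}
By \eqref{eq:msf}, $F_m$ is at most twice the number of pairs that share a bin.
This gives the first claim.

The probability in \eqref{eq:share} also equals $(2/m)\iint\varphi_m$.
Thus $\iint\varphi_m\leq\chi=\iint e^{-sg(x)}\,ds\,dx$.
By Lebesgue's differentiation theorem, $\varphi_m(x,s)\to e^{-sg(x)}$ almost everywhere.
Fatou's lemma now shows that the integrals converge, and Scheff\'e's lemma gives convergence in $L^1$. \qed

\subsection{Proof of Theorem~\ref{thm:users}}

Two items with scores $x<y$ are at odd distance exactly when an even number of the other items lie between them.
This has probability $\frac12(1+(1-2(y-x))^{n-2})$.
Independently, they share a bin with probability $(1-\nu(x,y))^m$.
Setting $y=x+s/m$, we obtain from \eqref{eq:msf}
\[
\E[F_m]=\frac{n(n-1)}m\iint\Big(1+(1-2s/m)^{n-2}\Big)\varphi_m(x,s)\,ds\,dx.
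\]
For $v\in[0,1]$ and an integer $j\geq0$ we have $0\leq e^{-jv}-(1-v)^j\leq jv^2e^{-jv}\leq v$.
Hence
\[
\big|(1-2s/m)^{n-2}-e^{-2ns/m}\big|\leq\min\{2,6s/m\}\qquad(0\leq s\leq m).
\]
By Lemma~\ref{lem:kernel} and dominated convergence, the double integral is therefore, uniformly in $n$,
\[
\iint(1+e^{-2ns/m})e^{-sg(x)}\,ds\,dx+o(1)=\int_0^1\Big(\frac1g+\frac1{g+2n/m}\Big)+o(1).
\]
The main term is at least $\chi>0$, so
\begin{equation}
\label{eq:users}
\E[F_m]\sim\frac{n-1}n\int_0^1\Phi(mg(x))\,dx.
\end{equation}
Undoing the change of variables gives the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:moments}}

Let $C=n!/((d-1)!\,(n-d-1)!)$.
Integrating over the scores $x$ and $x+s$ of a pair gives
\[
\E[N_d]=C\int_0^1s^{d-1}(1-s)^{n-d-1}\int_0^{1-s}(1-\nu(x,x+s))^t\,dx\,ds.
\]
By Fubini's theorem, the average of $\nu(x,x+s)$ over $x\in[0,1-s]$ is at most $v=s/(1-s)$.
We restrict to $s\leq1/2$, apply Jensen's inequality to the inner integral, and change variables from $s$ to $v$:
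\begin{align*}
\E[N_d]&\geq C\int_0^1\frac{v^{d-1}(1-v)^t}{(1+v)^{n+1}}\,dv
\geq C\int_0^1v^{d-1}(1-v)^{n+t+1}\,dv\\
&=\frac{n(n-1)\cdots(n-d)}{(n+t+2)\cdots(n+t+d+1)}.
\end{align*}
This implies the first bound.

Given the scores, $N_d$ counts the intervals $(X_{(i)},X_{(i+d)})$ that contain no threshold.
For disjoint intervals of masses $p$ and $p'$, these events have nonpositive covariance, since $1-p-p'\leq(1-p)(1-p')$.
Each interval meets at most $2d-1$ intervals, itself included.
So $\Var(N_d\mid X)\leq(2d-1)\E[N_d\mid X]$.

Given the thresholds, write $N_d=\sum_\bin(|\bin|-d)_+$.
Resampling one score lowers $N_d$ by at most $1$, and only if the item was in a bin of size greater than $d$.
There are at most $(d+1)N_d$ such items.
By Efron--Stein, $\Var(N_d\mid Y)\leq(d+1)\E[N_d\mid Y]$.

Since $X$ and $Y$ are independent, Jensen's inequality gives $\Var(\E[N_d\mid X])\leq\E\Var(N_d\mid Y)$.
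Thus $\Var(N_d)\leq\E\Var(N_d\mid X)+\E\Var(N_d\mid Y)\leq3d\,\E[N_d]$. \qed

\section{Lower Bounds}
\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:price}}

Fix the random seed, so that the algorithm is a binary decision tree.
For each reachable leaf $\ell$, let $Q_\ell$ be its depth, and choose an order $\sigma_\ell$ compatible with its answers.
We define two random variables on the whole probability space, whether or not $\ell$ is reached.
The first is $D_\ell=\SF(\sigma_\ell,\sigma^*)$, where $\sigma^*$ is the true order.
The second, $H_\ell$, is the number of users that the fixed list of queries leading to $\ell$ would hit in a light cell.

Let $\beta=n/k$ and $\lambda=\varepsilon^2K\geq1$.
Suppose that the list contains $q_u$ queries to user $u$.
Given $X$, this user contributes to $H_\ell$ with probability at most $q_u/(\varepsilon K)$, independently of the other users.
Therefore
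\[
\E[\lambda^{H_\ell}\mid X]\leq\prod_u(1+\varepsilon q_u)\leq e^{\varepsilon Q_\ell}.
\]
Since $\sigma^*$ is a uniform permutation,
\[
\E[e^{-\beta D_\ell}]\leq\frac1{n!}\Big(\sum_{j\in\mathbb Z}e^{-\beta|j|}\Big)^n\leq\frac{(1+2/\beta)^n}{n!}.
\]
Consequently the variable
\[
V_\ell=\frac{n!}{(1+2/\beta)^n}\,e^{-\beta D_\ell}\,\lambda^{H_\ell}\,(2e^\varepsilon)^{-Q_\ell}
\]
has mean at most $2^{-Q_\ell}$.
Let $V$ be the value of $V_\ell$ at the leaf actually reached.
Kraft's inequality gives $\E[V]\leq\sum_\ell2^{-Q_\ell}\leq1$.
This remains true after averaging over the seed, so $\E[\ln V]\leq0$.

At the leaf reached we have $Q_\ell=Q$, $H_\ell=H$ and $D_\ell\leq F_\alg$.
Hence
\[
(\ln2+\varepsilon)\E[Q]-\E[H]\ln\lambda\geq\ln n!-n\ln(1+2k/n)-n\geq n\ln\frac{n^2}{n+2k}-2n.
\]
We conclude by noting that $n^2/(n+2k)\geq\kappa/3$. \qed

\subsection{Proof of Lemma~\ref{lem:hits}}

All estimates in this proof are uniform in $\nu$ and in the algorithm.
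Suppose that $n+\E[H]<(1-\delta)z$.
Let $\rho=n/z$, so that $\rho<1-\delta$.
The identity $\Phi(z-n)=k$ reads
\[
k=\frac{2n\rho}{1-\rho^2}=2n\sum_{d\text{ odd}}\rho^d.
\]
Fix an integer $L$ with $(1-\delta)^L\leq\varepsilon$, and write $\sum'$ for a sum over odd $d\leq L$. Then
\begin{equation}
\label{eq:rho}
n\rho\geq\delta k/2,\qquad2n\,{\sum}'\rho^d\geq(1-\varepsilon)k.
\end{equation}

\paragraph{Step 1: only hit users matter inside a cell.}
Group the items into \emph{blocks}, by cutting at the cell boundaries and at the thresholds of all hit users.
Permuting the scores within a block changes no answer.
Indeed, for each query $(u,i)$ that was made, either $Y_u$ is outside the cell of $X_i$, or $u$ is hit.
In both cases the whole block of $i$ lies on one side of $Y_u$.
Hence
\begin{equation}
\label{eq:blocks}
F_\alg\geq\sum_{\text{blocks }\bin}\lfloor|\bin|^2/2\rfloor.
\end{equation}

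\paragraph{Step 2: deferred decisions.}
Draw the scores, the seed, and the cell of every threshold.
Independently, draw for each cell $j$ an infinite \emph{iid} list from $\nu$ conditioned on that cell.
A query about an item outside the user's cell can be answered from the cells alone.
When a user is hit for the first time, give her the next unused entry of the list of her cell as her threshold.
Nothing before that moment depends on her position within the cell, so the run has the correct distribution.
If $H_j$ users are hit in cell $j$, then the blocks of that cell are cut out by the first $H_j$ entries of its list.

\paragraph{Step 3: an estimate valid for all stopping rules.}
Set
\[
b=\Big\lfloor\frac{(1-\varepsilon)n}K\Big\rfloor,\quad
\Delta=\Big\lceil\frac{\varepsilon z}K\Big\rceil,\quad
T=\frac z{\varepsilon K},\quad
\psi(t)=2b\,{\sum}'\Big(\frac b{b+t}\Big)^d.
\]
The function $\psi$ is convex and decreasing.
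Note that $z/K\geq n/K\to\infty$ and $k/K\to\infty$.
In particular, cell $j$ contains at least $b$ items with probability $1-o(1)$.
Given this, its $b$ items of smallest label are \emph{iid} uniform in the cell.
Let $Z_j(t)$ be the value of $2\sum'N_d$ for these $b$ items alone, cut by the first $t$ entries of the list.
It is nonincreasing in $t$.
By \eqref{eq:msf}, cell $j$ contributes at least $Z_j(H_j)$ to \eqref{eq:blocks}.

Lemma~\ref{lem:moments}, applied inside the cell, gives uniformly in $t$
\[
\E[Z_j(t)]\geq(1-o(1))\psi(t),\qquad\Var(Z_j(t))\leq6L^2\,\E[Z_j(t)].
\]
For $t\leq T+\Delta$ and large $n$, we have $b+t\leq4z/(\varepsilon K)$ and $b\geq n/(2K)$.
So \eqref{eq:rho} gives
\[
\psi(t)\geq\frac{2b^2}{b+t}\geq\frac{\varepsilon n\rho}{8K}\geq\frac{\varepsilon\delta k}{16K}\longrightarrow\infty.
\]
Call cell $j$ \emph{regular} if it has at least $b$ items and $Z_j(t)\geq(1-\varepsilon)\psi(t)$ at every multiple $t$ of $\Delta$ in $[0,T+\Delta]$.
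There are at most $\varepsilon^{-2}+2$ such multiples.
By Chebyshev's inequality, each cell is regular with probability $1-o(1)$.
By monotonicity, a regular cell with $H_j\leq T$ satisfies
\[
Z_j(H_j)\geq(1-\varepsilon)\psi(H_j+\Delta),
\]
however $H_j$ depends on the scores and the lists.

\paragraph{Step 4: convexity.}
Let $J$ be an independent uniform cell.
Let $\mathcal E$ be the event that $J$ is light and regular, and that $H_J\leq T$.
By Markov's inequality, $\prob(J\text{ light},\,H_J>T)\leq\E[H]/(KT)\leq\varepsilon$.
So $\prob(\mathcal E)\geq1-3\varepsilon$ for large $n$, and
\[
\E[H_J+\Delta\mid\mathcal E]\leq\bar t:=\Delta+\frac{\E[H]}{(1-3\varepsilon)K}.
\]
By \eqref{eq:blocks}, Step 3 and Jensen's inequality,
\[
k\geq\E[F_\alg]\geq(1-\varepsilon)(1-3\varepsilon)K\psi(\bar t).
\]
For large $n$ we have $Kb\geq(1-2\varepsilon)n$.
If $\varepsilon\leq1/6$, we also have
$K(b+\bar t)\leq n+\E[H]+8\varepsilon z\leq(1-\delta+8\varepsilon)z$.
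Since $1/(1-\delta)>1+\delta$, it follows that $b/(b+\bar t)\geq(1+\delta)\rho$ when $\varepsilon$ is small in terms of $\delta$.
With \eqref{eq:rho}, this yields
\[
k\geq(1-\varepsilon)^2(1-2\varepsilon)(1-3\varepsilon)(1+\delta)\,k,
\]
which is false for small $\varepsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:exact} and of the Lower Bound in (iii)}
\label{app:exact}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Condition on the scores and on the seed.
For a fixed $x$, the ratio $c(x)/\nu(x,y)$ decreases with $y$, so $W$ is attained at two consecutive scores $x<y$.
Let $S_u$ be the event that $Y_u\in(x,y)$ and that $u$ receives at least two queries.
If no $S_u$ occurs, we can exchange the two scores, and move each threshold in $(x,y)$ to $0$ or $1$ so as to preserve its only answer, if it has one.
Thus $F_\alg=0$ implies that some $S_u$ occurs.

Let $A_u$ be the event that $u$ is queried.
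Let $A_u'$ be the event that she is queried at least twice, and that her first answer is the one that a threshold in $(x,y)$ would give.
Condition further on all the other thresholds.
This determines whether $A_u$ occurs, and which item is shown to $u$ first.
Moreover, $A_u'$ is then either impossible or equal to $\{Y_u\in I\}$, where the interval $I$ contains $(0,y)$ or $(x,1)$.
In particular $\nu(I)\geq c(x)-1$.
Since $S_u=A_u'\cap\{Y_u\in(x,y)\}$, averaging gives
\[
\prob(A_u)\geq\frac{\prob(S_u)}{\nu(x,y)},\qquad\prob(A_u')\geq\frac{(c(x)-1)\,\prob(S_u)}{\nu(x,y)}.
\]
Hence $\E[Q]\geq\sum_u(\prob(A_u)+\prob(A_u'))\geq W\sum_u\prob(S_u)\geq W\,\prob(F_\alg=0)$.
It remains to average over the seed.
\end{proof}

We now prove the lower bound in (iii).
A nonzero MSF is at least $2$, so $\prob(F_\alg>0)\leq k/2$.
Truncating $W$ at $n^2/k$ in Lemma~\ref{lem:exact} gives
\begin{equation}
\label{eq:trunc}
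\E[Q]\geq\E[\min\{W,n^2/k\}]-\frac{n^2}2\geq\int_{n^2}^{n^2/k}\prob(W>t)\,dt-\frac{n^2}2.
\end{equation}
Let $P$ count the pairs of scores $x<y$ with $\nu(x,y)<c(x)/t$.
By Lebesgue's differentiation theorem and Fatou's lemma, uniformly over $t\geq n^2$,
\[
\E[P]=\frac{n(n-1)}t\iint\ind\big(t\,\nu(x,x+s/t)<c(x),\ x+s/t\leq1\big)\,ds\,dx\geq(\chi_*-o(1))\frac{n^2}t.
\]
Every counted pair has $y-x\leq2\Lambda/t$.
Two distinct pairs of items, disjoint or not, are both this close with probability at most $(4\Lambda/t)^2$.
Thus
\[
\prob(W>t)=\prob(P\geq1)\geq\E[P]-\E[P(P-1)]\geq(\chi_*-o(1))\frac{n^2}t-\frac{16\Lambda^2n^4}{t^2}.
\]
Substituting in \eqref{eq:trunc} gives $\E[Q]\geq(\chi_*-o(1))n^2\ln(1/k)-O(n^2)$. \qed

\section{Analysis of the Algorithms}
\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:refine}}

(a) An open bin contributes at least $|\bin|\geq2$ to $F$.
So there are at most $F/2$ open bins and at most $3F/2$ marked bins, and at most $F$ items are scanned.

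Suppose that $Y_u$ cuts a bin $\bin$.
Then $\bin$ is open, it is returned by the search, and it is the only bin that can show both ratings.
It is therefore split.
By alternation, the other candidate receives at most $|\bin|$ queries.
Since $\bin_-=\bin_+=\bin$, the bound holds.

Suppose that $Y_u$ cuts no bin.
If the last marked bin rated $0$ is open, then the next bin, if any, is marked, and hence lies above $Y_u$.
So this candidate is $\bin_-$.
In the same way, a candidate rated $1$ is $\bin_+$.

(b) Fix $Y_u=y$ and regard $[0,1]$ as a circle.
The $n+1$ spacings defined by $y$ and the scores are exchangeable.
A sum of $d$ of them has the law of $U_{(d)}$, the $d$-th smallest of $n$ uniform points.
Let $i$ be the nearest item above $y$.
The distance from $i$ to the item $d$ ranks above it, when both exist, is a sum of $d$ specified spacings.
The distance to the item $d$ ranks below it is at least such a sum.
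Two items at distance $v$ share a bin with probability at most $(1-av)^{t-1}$.
Hence
\[
\E|\bin_+|\leq1+2\sum_{d=1}^n\E[(1-aU_{(d)})^{t-1}]=1+2n\int_0^1(1-av)^{t-1}dv\leq1+\frac{2n}{at}.
\]
The same holds for $\bin_-$. \qed

\subsection{Proof of Lemma~\ref{lem:balance}}

\paragraph{Cost.}
The searches and the samples take $O(K\ln K)=O(n)$ queries.
For a returned bin, let $\theta$ be the true fraction of its items below the threshold.
By Hoeffding's inequality, the sampled fraction is within $\varepsilon$ of $\theta$, except with probability at most $2K^{-2}$.
Full scans with $|\theta-1/2|>3\varepsilon$ therefore cost at most $2K\cdot2K^{-2}\cdot n=O(n)$ in expectation.

Every other full scan costs $|\bin|$, and lowers the potential $\sum_\bin|\bin|\log_2|\bin|$ by $|\bin|h(\theta)\geq|\bin|h(1/2-3\varepsilon)$.
The potential starts at $n\log_2n$ and never increases.
It ends at $n\log_2(n/(K+1))$ or more, because there are at most $K+1$ bins.
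These scans thus cost at most $n\log_2(K+1)/h(1/2-3\varepsilon)$, and $K+1\leq\kappa$ for large $n$.

\paragraph{Size of the bins.}
Since $K\leq n/\ln n$, we have $b_0\geq\ln n\cdot\ln^2K$.
By Chernoff's bound,
\[
\prob\Big(X_{(i+d)}-X_{(i)}<\frac d{2n}\Big)=\prob\Big(\mathrm{Bin}\big(n,\tfrac d{2n}\big)\geq d\Big)\leq e^{-d/6}.
\]
So for large $n$, except with probability at most $n^2e^{-\varepsilon b_0/6}\leq1/n$, we have $X_{(i+d)}-X_{(i)}\geq d/(2n)$ for all $i$ and all $d\geq\varepsilon b_0$.
Condition on scores with this property.

In a bin of size greater than $b_0$, at least $\varepsilon b_0$ consecutive gaps give $|\theta-1/2|\leq\varepsilon$.
The next threshold falls in one of them with probability at least $\varepsilon b_0/(2\Lambda n)$.
The bin is then returned, and it passes the test with probability at least $1/2$.
In that case each part has at most $2/3$ of its size.
Call this a \emph{success}.

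If the bin of a given item is larger than $b_0$ at the end, then that item has seen fewer than $3\ln K$ successes, since $n(2/3)^{3\ln K}\leq n/K\leq b_0$.
By stochastic domination and Chernoff's bound, for large $n$ this has probability at most
\[
\prob\Big(\mathrm{Bin}\Big(K,\frac{\varepsilon\ln^2K}{4\Lambda K}\Big)<3\ln K\Big)\leq\exp\Big(-\frac{\varepsilon\ln^2K}{32\Lambda}\Big)\leq\frac1K.
\]
The size of the largest bin is at most $b_0$ plus the number of such items.
Its mean, including the exceptional scores, is at most $b_0+n/K+1\leq2b_0$. \qed

\subsection{Proof of the Upper Bound in (i)}
\label{app:sharp}

Since $n^2/m\leq\Phi(m)\leq2n^2/m$, both $m'$ and $M$ are $\Theta(n^2/k)$.
Hence $M=O(z)$, and $M\geq\kappa\geq K$ tends to infinity.
Since $kz$ increases with $k$, we also have
\begin{equation}
\label{eq:mprime}
n+m'\leq(1+2\varepsilon)z.
\end{equation}

\paragraph{Choice of $p$ and $R$.}
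The function $w_0=\max\{1/g,\varepsilon/2\}$ takes values in $[\varepsilon/2,\Lambda]$.
It satisfies $w_0g\geq1$ and $\int w_0g\leq1+\varepsilon/2$.
It is an almost-everywhere limit of continuous functions with values in the same interval.
By dominated convergence, one of them, $w$, satisfies
\begin{equation}
\label{eq:w}
\int_0^1wg\leq1+\varepsilon,\qquad\int_0^1\max\Big\{1,\frac1{wg}\Big\}\leq1+\varepsilon.
\end{equation}
Set $p=w/\Lambda$.
The Bernstein polynomials $p_R(y)=\E[p(\mathrm{Bin}(R,y)/R)]$ converge uniformly to $p$.
We can thus fix $R$ and $\eta>0$ such that $|p_R(y')-p(y)|\leq\varepsilon p(y)$ whenever $|y-y'|\leq\eta$.

\paragraph{Coupling.}
Let $\widehat G$ be the empirical distribution function of the scores, and let $\good$ be the event $\sup_y|\widehat G(y)-y|\leq\eta$.
By DKW, $\prob(\good^c)\leq2e^{-2n\eta^2}$.
The cost and the MSF are always polynomial in $n$, so $\good^c$ contributes $o(1)$ to both expectations.

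The answers obtained in $\screen$ serve only to decide acceptance.
We may therefore assume that $u$ is accepted if and only if $V_u\leq p_R(\widehat G(Y_u))$, where the $V_u$ are independent uniform variables.
Call $u$ \emph{sure} if $V_u\leq(1-\varepsilon)p(Y_u)$.
On $\good$, every sure user is accepted.

Set $\widetilde Y_u=Y_u$ if $u$ is sure, and $\widetilde Y_u=0$ otherwise.
These variables are \emph{iid} and independent of the scores.
Their law consists of an atom at $0$ and the density
\[
\widetilde g=(1-\varepsilon)pg\geq a:=\frac{(1-\varepsilon)\varepsilon}{2\Lambda^2}.
\]
Let $\widetilde F_t$ be the MSF of the bin sequence cut out by the $\widetilde Y_u$ of the first $t$ users of the second phase.
On $\good$, the bin sequence of the algorithm after these users refines that one.

\paragraph{Accuracy.}
We have $M\widetilde g\geq m'wg$, and $\Phi(vm')\leq\max\{1,1/v\}\Phi(m')$ for all $v>0$.
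By \eqref{eq:users} and \eqref{eq:w},
\[
\E[\widetilde F_M]\leq(1+o(1))(1+\varepsilon)\Phi(m')=(1+o(1))\frac{1+\varepsilon}{1+2\varepsilon}\,k.
\]
So $\E[F_\alg]\leq k$ for large $n$.

\paragraph{Cost of the searches.}
Let $r_t$ be the number of marked bins when the $t$-th user of the second phase arrives.
We always have $r_t\leq K+M=O(n^2/k)$.
Lemmas~\ref{lem:kernel} and~\ref{lem:refine} also give
$\E[r_t\ind_\good]\leq\frac32\E[\widetilde F_{t-1}]=O(n^2/t)=O(kM/t)$.
Together, these bounds give $\E[r_t\ind_\good]=O(\kappa M/t)$.

Given the past and scores in $\good$, the user is accepted with probability at most $(1+\varepsilon)\int pg\leq(1+\varepsilon)^2/\Lambda$.
By Jensen's inequality, the expected cost of all the searches on $\good$ is at most
\[
\frac{(1+\varepsilon)^2}\Lambda\sum_{t=1}^M\Big(\log_2\kappa+\log_2\frac Mt+O(1)\Big)
=\frac{(1+\varepsilon)^2}{1-\varepsilon}\,m'\log_2\kappa+O(z).
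\]

\paragraph{Cost of screening and scanning.}
Screening takes at most $RM=O(z)$ queries.
On $\good$, each of the bins $\bin_\pm$ is contained in a bin of the first phase, and in a bin cut out by the earlier $\widetilde Y_u$.
By Lemmas~\ref{lem:refine} and~\ref{lem:balance}, the scan of the $t$-th user has expected cost at most $\min\{4b_0,\,2+4n/(at)\}$ on $\good$.
We split the sum at $t_0=n/b_0=K/\ln^2K$ and obtain a total of
\[
O\big(n+M+n\ln(M/t_0)\big)=O\big(z+n\ln(M/\kappa)+n\ln\ln\kappa\big).
\]
If $k\geq n$, then $M/\kappa=O(1)$.
If $k<n$, then $M/\kappa=O(n^2/k^2)$, so $n\ln(M/\kappa)=O(n^2/k)=O(z)$.
In both cases the total is $O(z\ln\ln\kappa)$.

\paragraph{Conclusion.}
We add the cost of the first phase and use \eqref{eq:mprime}:
\[
\limsup\frac{Q^*(n,k)}{z\log_2\kappa}\leq(1+2\varepsilon)\max\Big\{\frac1{h(1/2-3\varepsilon)},\frac{(1+\varepsilon)^2}{1-\varepsilon}\Big\}.
\]
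The right-hand side tends to $1$ as $\varepsilon\to0$. \qed

\subsection{Proof of the Upper Bound in (iii)}
\label{app:pair}

Both $\refine$ and $\lastpair$ split the bin that the user cuts, so the MSF of the bin sequence after $t$ users is $F_t$.
With $m=\lceil2\Lambda n^2/k\rceil$, Lemma~\ref{lem:kernel} gives $\E[F_\alg]\leq k$.
The first $n^2$ users cost $O(n^2)$ in expectation, by \eqref{eq:basic} and because $\lastpair$ makes at most four queries.
Consider now user $t+1$, with $t\geq n^2$.
She costs nothing if $F_t=0$.

\paragraph{Case $F_t>2$.}
The number $P_t$ of pairs that share a bin is then at least $2$.
By Lemma~\ref{lem:refine} and the bound $\lceil\log_2(r+1)\rceil\leq r$, the cost is at most $5F_t/2\leq5P_t(P_t-1)$.
Two distinct pairs with score differences $d_1$ and $d_2$ are both unseparated with probability at most $e^{-t(d_1+d_2)/(2\Lambda)}$.
Whether or not the pairs have an item in common, this averages to at most $(4\Lambda/t)^2$.
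So this case contributes $O(n^4/t^2)$, which sums to $O(n^2)$.

\paragraph{Case $F_t=2$.}
Let the pair have scores $x<y$ and ranks $j,j+1$, and set $X_{(0)}=0$ and $X_{(n+1)}=1$.
Given the scores and the past, the expected cost of $\lastpair$ is at most
\[
1+2\nu\big(X_{(j-1)},X_{(j+2)}\big)+
\begin{cases}
G(X_{(j+2)})&\text{if }G(j/n)\leq1/2,\\
1-G(X_{(j-1)})&\text{otherwise.}
\end{cases}
\]
Fix the labels of the two items.
By DKW, with probability $1-o(1)$ the empirical distribution function of the other $n-2$ scores is uniformly within $n^{-1/3}$ of the identity.
This event is independent of $x$, $y$ and the thresholds.
On it, $j/n$, $X_{(j-1)}$ and $X_{(j+2)}$ are all $x+O(n^{-1/3})$.
By uniform continuity of $G$, the displayed cost is then $c(x)+o(1)$.
Off this event, the cost is at most $4$.
Summing over the labels, this case contributes at most
\[
n(n-1)\iint_{x<y}(c(x)+o(1))\,(1-\nu(x,y))^t\,dy\,dx=(\chi_*+o(1))\frac{n^2}t,
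\]
by Lemma~\ref{lem:kernel}, uniformly over $t\geq n^2$.

Summing over $n^2\leq t<m$ gives $\E[Q]\leq(\chi_*+o(1))n^2\ln(1/k)+O(n^2)$.
This completes the proof of Theorem~\ref{thm:queries}. \qed

\end{document}
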